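# Exact Capacity of Deep Nets with Tree Structures

Claude

*Autonomous unpublished manuscript*

Tree structures have been proposed as a way to keep the capacity of deep nets small. We determine this capacity up to constant factors for every piecewise linear activation function, every number $n$ of neurons and every depth $2\le L\le n$, with no restriction on the weights. Exactly three cases occur. The pseudo-dimension is of order $n\log n$ for ReLU and other ramps, $n\log n\,\log(2+L/\log n)$ for all other monotone activations, and $n(L+\log n)$ for non-monotone ones. Thus deep leaky ReLU trees have capacity $n\log^2 n$, while the capacity of ReLU trees does not grow with depth. We deduce sharp approximation and learning rates. We also show that a ReLU tree on $\mathbb R^d$ has $n^{O(d)}$ linear regions, which answers a question of Eppstein on polytopes.

**Keywords:** deep nets, tree structure, pseudo-dimension, covering number, empirical risk minimization

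## 1. INTRODUCTION

Depth improves the approximation ability of neural networks, but it also enlarges their capacity. For general ReLU nets the pseudo-dimension is, up to a logarithm, the number of weights times the depth [1], and covering numbers of deep fully connected nets (DFCN) behave in the same way [2]. Whether a suitable structure can remove this dependence is a basic question of learning theory.

Chui, Lin and Zhou [3] proposed the tree structure, in which the output of each neuron is used only once. For bounded Lipschitz activations and polynomially bounded weights, they bounded the metric entropy of a tree with $n$ neurons and $L$ layers by a multiple of $nL\log n+n\log(1/\varepsilon)$. The factor $L$ passes into their learning rate, and they interpreted it as a growth of variance with depth. They gave no lower bound and left ReLU open. The true cost of depth in a tree therefore remained unknown.

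In this paper, we find this cost for all piecewise linear activations. The answer depends on the activation in a way that has no counterpart for DFCN, where any two such activations simulate each other at constant cost [4]. ReLU trees of unlimited depth have capacity of order $n\log n$, as do trees of depth two. Any nonzero leak raises the order to $n\log^2n$, and any loss of monotonicity raises it to $n^2$.

The proofs rest on two ingredients. The upper bounds use Helly's theorem to show that each level of a balanced computation reveals only a constant number of bits per parameter, where the usual layerwise count allows $\log n$ bits. The lower bounds use two subtrees that share one digit. Their parent can read this digit and remove it without losing a degree of freedom, so every level of the tree stores new information in the same parameters.

## 2. DEEP NETS WITH TREE STRUCTURES

Let $\mathbb I=[-1,1]$, $\mathbf x=(x^{(1)},\dots,x^{(d)})\in\mathbb I^d$ and $\sigma(t)=\max\{t,0\}$. Logarithms are to base 2. A *tree net* with activation $\phi$ is an expression
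$$H(\mathbf x)=b+\sum_{j}a_j\,\phi(H_j(\mathbf x)),\tag{1}$$
where each $H_j$ is either a univariate affine function $wx^{(i)}+b'$ or again a tree net. Every occurrence of $\phi$ is a neuron, so a subexpression used twice is counted twice. The depth is the largest number of nested neurons.

Denote by $\mathcal H_{n,L}$ the set of all tree nets with at most $n$ neurons and depth at most $L$, of any shape and with any real weights. The trees of [3] branch at every hidden layer, and hence have depth at most $1+\log n$.

We call $\phi$ *piecewise linear* if it is continuous, has finitely many linear pieces and is not affine. Let $p$ be the number of its maximal nonconstant pieces, and set
$$\Lambda=\Lambda_\phi(n,L):=\begin{cases}\log n,& p=1,\\ \log n\,\log\left(2+\dfrac{L}{\log n}\right),& p\ge2,\ \phi\text{ monotone},\\ L+\log n,&\phi\text{ not monotone}.\end{cases}\tag{2}$$
The first class contains ReLU and the hard sigmoid. The second contains leaky ReLU and soft thresholding. The third contains the absolute value and the hat function.

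The pseudo-dimension $\operatorname{Pdim}(\mathcal H)$ is the largest $m$ for which there are points $\mathbf x_i$ and levels $t_i$, $1\le i\le m$, such that the inequalities $f(\mathbf x_i)>t_i$, $f\in\mathcal H$, realize all $2^m$ patterns. A set of points is *shattered* if every pattern of strict signs is realized on it.

Write $\mathcal N_m(\varepsilon,\mathcal H)$ for the largest $\varepsilon$-covering number of $\mathcal H$ in the maximum norm over $m$ points, and $\pi_M$ for truncation to $[-M,M]$, where $M\ge1$. Unless called absolute, the constants $c,C>0$ may depend on $\phi$, $d$, $M$ and the smoothness $r$ introduced below, but on nothing else.

## 3. CAPACITY AND APPROXIMATION ABILITY OF TREE NETS

Our main result is the following two-sided estimate.

**Theorem 1.** *Let $\phi$ be piecewise linear, $d\ge2$ and $2\le L\le n$. Then*
$$c\,n\Lambda\le\operatorname{Pdim}(\mathcal H_{n,L})\le C\,n\Lambda.\tag{3}$$
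*Moreover, for $m\ge1$ and $0<\varepsilon\le M$,*
$$\log\mathcal N_m(\varepsilon,\pi_M\mathcal H_{n,L})\le Cn\left(\Lambda+\log\frac{mM}{\varepsilon}\right).\tag{4}$$

All proofs are given in section 5. The closest earlier result is due to Schmitt [5], who obtained the order $n\log n$ for trees of threshold units. Such units pass on one bit, whereas ours pass on a real number. For piecewise linear activations, the best upper bounds known to us are those for general nets, which give $O(nL\log n)$ [1] and $O(n^2)$ [6]. The lower bounds for general nets [1, 7] extract the digits of a parameter by using it repeatedly, which a tree cannot do.

For the trees of [3] we have $\Lambda\le C\log n$ in all three cases, so (4) contains neither the depth nor a weight bound. This is possible because (4) concerns samples, which is all that empirical risk minimization needs. In the uniform norm a weight bound is unavoidable, and perturbing the parameters gives an estimate that retains the factor $L$ [8, Lemma 5].

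The same argument, applied in the input space, bounds the number of linear regions.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $d\ge1$ and $n\ge2$.*

*(a) A ReLU tree net with $n$ neurons, of any depth, is affine on each cell of a partition of $\mathbb R^d$ into at most $n^{Cd}$ convex sets. The innermost arguments may be arbitrary affine functions of $\mathbf x$.*

*(b) A polytope in $\mathbb R^d$, given by a formula that combines $n$ points by Minkowski sums and convex hulls of unions, has at most $n^{Cd}$ vertices.*

Shallow nets already have $\lfloor n/d\rfloor^d$ regions, while general deep nets have exponentially many in $n$ even for $d=1$ [9]. Eppstein [10, section 2] noted the linear bound in (b) for $d=2$. He left open whether higher dimensions admit a polynomial bound with exponent linear in $d$, and (b) is such a bound.

The lower bound in the second case of (2) extends to all the sigmoids listed in [3], namely the logistic, hyperbolic tangent, arctan and Gompertz functions.

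**Theorem 3.** *Let $\phi$ be real analytic on $\mathbb R$ and not affine, with $\phi'>0$. If $d\ge2$, $n\ge2$ and $\log n\le L\le n$, then*
$$\operatorname{Pdim}(\mathcal H_{n,L})\ge c\,n\log n\,\log(2+L/\log n).$$

For $L=n$ this raises the lower bound $n\log n$ of [5] to $n\log^2n$. Sigmoidal trees thus have strictly larger capacity than threshold trees. We do not prove a matching upper bound for these activations.

We next show that the capacity in Theorem 1 can be fully used for approximation. For $r>0$, let $\mathrm{Lip}^r$ consist of the restrictions to $\mathbb I^d$ of the unit ball of the Hölder space $C^{\lceil r\rceil-1,\,r-\lceil r\rceil+1}(\mathbb R^d)$.

**Theorem 4.** *Let $\phi$ be monotone and piecewise linear, $d\ge2$, $0<r<2d$ and $5\le L\le n$. Then*
$$c\,(n\Lambda)^{-r/d}\le\sup_{f\in \mathrm{Lip}^r}\ \inf_{H\in\mathcal H_{n,L}}\|f-H\|_{L_\infty(\mathbb I^d)}\le C\,(n\Lambda)^{-r/d}.$$

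At unlimited depth the order is $(n\log n)^{-r/d}$ for ReLU and $(n\log^2n)^{-r/d}$ for leaky ReLU. Very deep DFCN with $n$ weights attain $n^{-2r/d}$ for $r\le1$ [11], so monotone trees do lose approximation ability per parameter. The range of $r$ is the largest possible for a statement covering all depths. Indeed, a tree of bounded depth has $O(n)$ pieces along a line, and cannot approximate a quadratic with error $o(n^{-2})$.

## 4. GENERALIZATION ERROR ESTIMATES FOR TREE NETS

Let $D=\{(\mathbf x_i,y_i)\}_{i=1}^m$, $m\ge2$, be an independent sample from a probability measure $\rho$ on $\mathbb I^d\times[-M,M]$ with regression function $f_\rho$. Put
$$\mathcal E(f)=\int(f(\mathbf x)-y)^2d\rho,\qquad \mathcal E_D(f)=\frac1m\sum_{i=1}^m(f(\mathbf x_i)-y_i)^2.$$
Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L_2$ norm of the marginal distribution. Let $f_D$ minimize $\mathcal E_D$ over $\pi_M\mathcal H_{n,L}$ to within $1/m$.

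**Theorem 5.** *Assume the hypotheses of Theorem 1 and let $0<\delta<1$. With confidence $1-\delta$,*
$$\|f_D-f_\rho\|_\rho^2\le4\inf_{h\in\pi_M\mathcal H_{n,L}}\|h-f_\rho\|_\rho^2+C\,\frac{n(\Lambda+\log m)+\log(2/\delta)}m.\tag{5}$$
*Conversely, if $m\ge n\Lambda$, then for every estimator $\hat f$ there is a $\rho$ with $f_\rho\in\pi_M\mathcal H_{n,L}$ and*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\ge c\,n\Lambda/m.\tag{6}$$

Hence the estimation error of tree nets is exactly of order $n\Lambda/m$ whenever $m\ge n\Lambda$ is polynomial in $n$.

Under an approximation error $O(n^{-\beta})$, the rate in [3] is $L^{2\beta}m^{-2\beta/(2\beta+1)}\log m$. Estimate (5) gives $(\log m/m)^{2\beta/(2\beta+1)}$ for ReLU at any depth, and for every piecewise linear activation at the depths allowed in [3].

In the setting of Theorem 4, with $f_\rho\in \mathrm{Lip}^r$ and $n\Lambda$ of order $m^{d/(2r+d)}$, it gives
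$$\|f_D-f_\rho\|^2_\rho\le C\,m^{-2r/(2r+d)}\log(2/\delta).$$
This is the minimax rate [12], with no logarithm of $m$, at every depth $5\le L\le n$. For DFCN and Lipschitz functions, the logarithmic factors were removed in [2].

## 5. PROOFS OF MAIN RESULTS

We begin with the counting argument. Fix a convex set $\Theta\subseteq\mathbb R^k$, and consider its partitions into finitely many nonempty convex cells. The *overlay* of several partitions is their common refinement.

The partition $\{\Theta\}$ has *rank* $0$. A partition has rank $R+1$ if it is obtained from the overlay of two partitions of rank $R$ by cutting each cell $E$ into $\{a_E>0\}$ and $\{a_E\le0\}$. Here $a_E$ is an affine function that may depend on $E$ and may be constant, so rank $R$ implies rank $R+1$. Two rules follow.

(R1) The overlay of $h$ partitions of rank $R$ has rank $R+\lceil\log h\rceil$.

(R2) Suppose each cell of a partition of rank $R$ is subdivided by the signs $(+,0,-)$ of its own $h$ affine functions. The result has rank $R+1+\lceil\log 2h\rceil$, since it is an overlay of $2h$ partitions of rank $R+1$.

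The next proof uses the basis argument of low-dimensional linear programming [13]. Its first step is close to Weibel's reduction of a Minkowski sum of many polytopes to sums of few [14].

**Lemma 1.** *The overlay of $m\ge k$ partitions of rank $R$ has at most $\binom mk8^{kR}$ cells.*

*Proof:* Write $\#$ for the number of cells in an overlay. We first show that any convex partitions $P_1,\dots,P_m$ satisfy
$$\#(P_1,\dots,P_m)\le\sum_{|I|=k}\#(P_i:i\in I).\tag{7}$$
Let $X$ be a finite set meeting every cell of the full overlay. For a cell $E$ of any $P_i$, put $E'=\operatorname{conv}(E\cap X)\subseteq E$. Given an overlay cell $E_1\cap\dots\cap E_m$, let $z$ be the unique point of least Euclidean norm in the nonempty compact convex set $\bigcap_iE_i'$.

If $z\ne0$, the sets $E_i'$ and the ball $\{|\theta|<|z|\}$ have no common point. By Helly's theorem, some $k+1$ of them have none, and the ball must be among these. So there is a set $I$ of $k$ indices for which $z$ is the point of least norm in $\bigcap_{i\in I}E'_i$. If $z=0$, any $I$ will do. The pair $(I,\bigcap_{i\in I}E_i)$ determines $z$, and $z$ determines the overlay cell containing it. This proves (7).

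Let $N_R$ be the largest size of an overlay of $k$ partitions of rank $R$. Any $k$ partitions of rank $R+1$ come from $2k$ partitions of rank $R$, and each cell in the overlay of the latter is cut by $k$ affine functions. By (7),
$$N_{R+1}\le2^k\binom{2k}kN_R\le8^kN_R.$$
Since $N_0=1$, one more application of (7) proves the lemma. ∎

Let $\operatorname{med}$ denote the median. A function $K(y,\theta)$, $y\in\mathbb R$, has *standard form with $p$ pieces* on a convex set $E$ if
$$K(y,\theta)=c(\theta)+\sum_{i=1}^ps_i\operatorname{med}(\alpha_i(\theta),y,\beta_i(\theta)),\qquad\theta\in E.\tag{8}$$
Here $c$ is affine, the $s_i$ are nonzero constants, and the endpoints $\alpha_1<\beta_1\le\alpha_2<\dots<\beta_p$ are affine or identically infinite. The form is *monotone* if the $s_i$ have one sign. For $p=0$ it is an affine function of $\theta$. Compositions are taken in the variable $y$.

**Lemma 2.** *Let $K_1,K_2$ have standard forms on $E$ with $p_1,p_2$ pieces, and let $K_1$ be monotone. There are at most $2p_2(p_1+1)$ affine functions such that, on each part of $E$ where their signs are constant, $K_2\circ K_1$ has standard form. It has no pieces if $p_1p_2=0$, and at most $p_1+p_2-1$ pieces otherwise. It is monotone if $K_2$ is.*

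*Proof:* If $p_1=0$, compare $K_1$ with the endpoints of $K_2$. If $K_1=sy+c(\theta)$, substitute into (8). We may therefore assume that $K_1$ has a finite endpoint $y_0(\theta)$.

On its $i$-th piece, $K_1=s_iy+c_i(\theta)$ with $c_i$ affine. By monotonicity, the images $J_i$ of the pieces are consecutive intervals. They have $p_1+1$ endpoints, each affine or infinite. Fix the signs of the differences between the finite ones and the finite endpoints of $K_2$.

This fixes the pairs $(i,j)$ for which $J_i$ and the $j$-th piece of $K_2$ have a common interior point. Two families of nonoverlapping intervals have at most $p_1+p_2-1$ such pairs. The preimages of these intersections in the pieces of $K_1$ are nonoverlapping intervals, in a fixed order, with affine or infinite endpoints. The composition has slope $s_is_j'$ on them, where $s'_j$ are the slopes of $K_2$, and slope zero elsewhere.

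Thus (8) holds with some function $c(\theta)$. At $y=y_0(\theta)$, both the composition and all the medians are affine in $\theta$, because the relevant orders are fixed. Hence $c$ is affine. ∎

A *formula* on $\Theta$ is a rooted tree whose leaves are affine functions of $\theta$. Its other nodes are binary sums or unary *gates*, each gate having standard form on $\Theta$ with at most $p$ pieces, where $p\ge1$. We treat formulas by Brent's halving method [15].

**Lemma 3.** *Let $F$ be a formula with $\ell$ nodes and at most $L$ gates on each path from the root. Let $\lambda\ge1$ be an integer, and suppose that all gates are monotone or that $\lambda=1$. Then $F$ is affine on every cell of a partition of rank at most*
$$C\,(1+\log\ell+L/\lambda)\,\log(2+(p-1)\lambda),$$
*where $C$ is absolute.*

*Proof:* Enclose in a box each subformula rooted at a gate that has a positive multiple of $\lambda$ gates above it. Define sizes recursively: an unboxed node counts one, and a box counts twice the size of its content. Then $F$ has size at most $2^{L/\lambda}\ell$, and a downward path that enters no box has at most $\lambda$ gates.

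A *context* is obtained from a subformula by descending without entering a box, and replacing the subformula or box reached by a variable $y$ of size zero. A partition *resolves* a subformula if the subformula is affine on each cell. It resolves a context with $g$ gates above $y$ if the context has standard form with at most $1+(p-1)g$ pieces on each cell.

Put $P=1+(p-1)\lambda$. Suppose two objects are resolved in rank $R$, and their sum or composition is again a subformula or a context. By Lemma 2, (R1) and (R2), it is resolved in rank $R+C\log(2P)$. The monotonicity hypothesis of Lemma 2 can fail only if $\lambda=1$ and the inner context contains a gate above $y$. In that case the outer context is $y$ plus an affine function on each cell, and no cut is needed.

Let $R(t)$ be the least rank in which every subformula and context of size at most $t$ can be resolved. Then $R(t)=0$ for $t<1$, since the only such object is $y$.

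Consider a subformula of size in $(t/2,t]$. Descend, without entering a box, to a lowest node or box of size greater than $t/2$. The context above it has size less than $t/2$. The part reached is a leaf, or a box whose content has size at most $t/2$, or one operation applied to parts of size at most $t/2$. So the subformula is resolved in rank $R(t/2)+C\log(2P)$.

A nontrivial context of size at most $t$ is a composition of gates and maps $y\mapsto y+G$, where $G$ is a subformula of size at most $t$. Splitting at the median factor by size writes it as $K_2\circ K_0\circ K_1$. Here $K_0$ is one such factor, which the previous paragraph covers, and $K_1,K_2$ have size at most $t/2$.

Altogether $R(t)\le R(t/2)+C\log(2P)$ with a larger absolute constant. Iterating from $t=2^{L/\lambda}\ell$ proves the lemma. ∎

*Proof of Theorem 1, upper bounds:* Delete all subtrees with zero outgoing weight. For a neuron $v$, let $A_v\neq0$ be the product of the weights on the path from $v$ to the output. Fix the shape, the coordinates read by the innermost neurons and the signs of all $A_v$. There are at most $C^n$ choices.

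Let $Z_v$ and $Y_v$ be the argument and the value of $v$, both multiplied by $A_v$. Then $Z_v$ equals $A_vb_v+\sum_{v'}Y_{v'}$, summed over the children of $v$, or $A_vb_v+A_vw_vx^{(i)}$. Writing $\phi(t)=c_0+\sum_is_i\operatorname{med}(\alpha_i,t,\beta_i)$, we also have
$$Y_v=A_v\phi(Z_v/A_v)=c_0A_v+\sum_{i=1}^ps_i\operatorname{med}(A_v\alpha_i,Z_v,A_v\beta_i).$$
Take as parameters $\theta$ the numbers $A_v$, $A_vb_v$, $A_vw_v$ and the output bias. They range over a convex set in $\mathbb R^k$ with $k\le3n+1$. For each fixed $\mathbf x$, the output is a formula in $\theta$ with $O(n)$ nodes.

Apply Lemma 3 with $\lambda=L$, $\lambda=\lceil L/\log n\rceil$ and $\lambda=1$ in the three cases of (2). In each case the rank is at most $C\Lambda$. By Lemma 1, with partitions repeated if $m<k$, the vectors $(H(\mathbf x_i))_{i=1}^m$, $H\in\mathcal H_{n,L}$, lie in at most $m^{3n+1}2^{Cn\Lambda}$ affine subspaces of dimension at most $3n+1$.

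On a space of dimension $k$, any $h$ affine inequalities have at most $(h+1)^k$ truth patterns. So $m\le\operatorname{Pdim}(\mathcal H_{n,L})$ implies $2^m\le(m+1)^{6n+2}2^{Cn\Lambda}$. Since $\Lambda\ge\log n$, this gives $m\le Cn\Lambda$.

For (4), compare each of the $m$ values with the levels $-M+j\varepsilon$, $0\le j\le2M/\varepsilon$. Each subspace contributes at most $(4mM/\varepsilon)^{3n+1}$ patterns, and nets with the same pattern have truncated values within $\varepsilon$ of each other. ∎

*Proof of Theorem 2:* A ReLU tree is a formula on $\Theta=\mathbb R^d$ with $O(n)$ nodes and gates $y\mapsto a\sigma(y)$, so $p=1$. Lemma 3 with $\lambda=L$ gives rank $O(\log n)$. Lemma 1 with $m=k=d$ then gives (a).

For (b), the support function of the polytope is built from $n$ linear functions by sums and maxima. Write $\max\{f,g\}=f+\sigma(g-f)$, where $f$ is the operand with fewer leaves, and regard negation as a gate with one piece. Since $a^2+2b^2\le(a+b)^2$ for $0\le b\le a$, induction gives a formula with at most $5n^2-4$ nodes. It is affine on each of $n^{Cd}$ convex cells. The normal cone of each vertex has nonempty interior, so each vertex is the gradient of the support function on some full-dimensional cell. ∎

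We turn to the lower bounds. A *chain* is a function
$$G(u;\beta)=\beta_{h+1}+a_{h+1}\phi\big(\beta_h+a_h\phi(\cdots\phi(\beta_1+a_1u))\big),$$
in which the weights are fixed and the biases $\beta$ vary. Since $\phi$ and $-\phi$ give the same nets, we take monotone activations to be nondecreasing.

**Lemma 4.** *Let $\phi$ be monotone and piecewise linear with $p\ge2$, or as in Theorem 3. For every integer $T\ge1$ there are a chain with at most $4T$ neurons, distinct points $u_1,\dots,u_T$ and two choices of biases, giving functions $G_0,G_1$, such that:*

*(i) $G_1-G_0$ has a simple zero at every $u_j$;*

*(ii) as $\beta$ varies, $(G(u_j;\beta))_j$ covers a neighborhood of $(G_0(u_j))_j$;*

*(iii) $G_0$ is nondecreasing, and every $G_0(u_j)$ is interior to its range.*

*Proof:* Suppose first that $\phi$ is piecewise linear, and take two consecutive nonconstant pieces. After affine changes, one neuron computes a nondecreasing function $g$ with the following properties, for some $\eta>0$ and $w\ge0$. It equals $t$ on $[-\eta,0]$, vanishes on $[0,w]$, and is affine and increasing on $[w,w+\eta]$. Its slope immediately to the right of $0$ is $1+\mu$, with $\mu\ne0$. Put
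$$g_j(y)=c_j-\delta_j+S_j\,g\big((y-c_j+\delta_j)/S_j\big).$$

We choose $1=c_1<c_2<\cdots$ and $S_j$ so that $g_1\circ\dots\circ g_{j-1}$ is jointly affine in $(y,\delta)$ near $(c_j,0)$, with slope $\kappa_j>0$ in $y$. Given $c_j$, take $S_j>(c_j+1)/\eta$. Then $g_j$ is the identity on $[0,c_j-\delta_j]$ for small $\delta_j$. Next take $c_{j+1}$ slightly larger than $c_j+wS_j$. Near this point $g_j$ is jointly affine and increasing in $y$, with values close to $c_j$, so the induction continues.

Let $G=e+g_1\circ\dots\circ g_{2T}$. The parameters $(e,\delta)$ affect only the biases. For $u$ near $c_j$ and small $\delta$,
$$G=\text{const}+\kappa_j(u-c_j)+l_j(e,\delta_1,\dots,\delta_{j-1})+\kappa_j\mu\,\sigma(u-c_j+\delta_j),\tag{9}$$
where $l_j$ is a linear form in which $e$ has coefficient one.

We can choose $(e,\delta)$ so that $l_j$ and $l_j+\kappa_j\mu\delta_j$ have strictly opposite signs for every $j$. Indeed, suppose that the first $j-1$ conditions hold on a nonempty open set of $(e,\delta_1,\dots,\delta_{j-1})$. Then $l_j\ne0$ on a nonempty open subset, and there the next condition holds for an open half-line of $\delta_j$. The conditions are homogeneous, so $(e,\delta)$ can be taken arbitrarily small.

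By (9), this chain and the chain with $(e,\delta)=0$ cross with different slopes at a point strictly between $c_j$ and $c_j-\delta_j$. At this point the argument of $\sigma$ is positive for exactly one of the two chains. One chain has this property at $T$ of the $2T$ crossings. Call it $G_0$, call the other $G_1$, and keep those $T$ crossings. This gives (i).

By (9), the values at these points depend on the corresponding $\delta_j$ through a triangular matrix with diagonal entries $\kappa_j\mu\neq0$. This gives (ii). Finally, $G_0$ is strictly increasing near $1/2$ and near $c_{2T+1}$, which gives (iii).

Suppose now that $\phi$ is analytic. There is a chain $\psi$ of at most two neurons such that $1/\psi'$ is not a polynomial. If $1/\phi'$ is not a polynomial, take $\psi=\phi$. Otherwise $P=1/\phi'$ is a positive polynomial of degree at least two, so $\phi$ has finite limits $\phi_-<\phi_+$. Choose $b$ with $P(\phi_-+b)\ne P(\phi_++b)$, and let $\psi=\phi(\phi+b)$. Then $1/(\psi'P)=P(\phi+b)$ has different finite limits at $\pm\infty$. It is therefore not rational, and $1/\psi'$ is not a polynomial.

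With $f=1/\psi'$, the functions $f(at+b)$, $a>0$, $b\in\mathbb R$, span an infinite-dimensional space on every interval. Otherwise, differentiating in $a$ and letting $a\to0$ would put every $t^if^{(i)}(b)$ in a finite-dimensional space.

For a chain with positive weights, let $z_1,\dots,z_h$ be the arguments of the neurons as functions of $u$, and let $z_{h+1}=G$. Then $\partial G/\partial\beta_j=G'/z_j'$. Replacing $G$ by $\psi(aG+b)$ adds $f(aG+b)/G'$ to the span of the $1/z_j'$, and suitable $a,b$ increase its dimension. So there is a chain $G_0$ with at most $4T$ neurons for which $V=\operatorname{span}\{\partial G/\partial\beta_j\}$ has dimension at least $2T$.

Choose the $u_j$ successively. The functions in $V$ that vanish together with their derivatives at $u_1,\dots,u_{j-1}$ include two independent ones. By analyticity, their Wronskian is nonzero at some point $u_j$. With these points, $\beta\mapsto(G(u_j;\beta),\partial_uG(u_j;\beta))_j$ is a submersion at the biases of $G_0$. This gives (ii), and also a nearby $G_1$ with the same values and different slopes, which gives (i). Since $G_0'>0$, (iii) holds. ∎

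A *memory* is an expression built from real variables $\theta_1,\dots,\theta_s$, each occurring once, by affine combinations and $\phi$. It comes with $Q$ *reading settings* of its biases, including the output bias. The weights are the same in all settings. We require that for every sign vector in $\{\pm1\}^Q$, some $\theta$ gives the $Q$ outputs these strict signs.

**Lemma 5.** *Let $\phi$ be as in Lemma 4, $d\ge2$, $n$ sufficiently large and $\log n\le L\le n$. There is a memory of depth at most $L/2$ with*
$$Q/s\ge c\log n\,\log(2+L/\log n),$$
*in which $s$, $Q$ and the number of biases are at most $n^{1/(5d)}$.*

*Proof:* Apply Lemma 4 with $T=2^q$, and index the points as $u_\omega$, $\omega\in\{\pm1\}^q$. By (ii), there are choices of biases giving functions $F_1,\dots,F_q$ such that $F_l(u_\omega)-G_0(u_\omega)$ has sign $\omega_l$.

By (i), (iii) and continuity, there are compact intervals $I_\omega\ni u_\omega$ and constants $0<\eta<1$ and $B$ such that $(G_1-G_0)(I_\omega)\supseteq[-2\eta,2\eta]$ and, for $u\in I_\omega$ and all $l$,
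$$\begin{gathered}\omega_l\big(F_l(u)-G_0(u)\big)\ge2\eta,\qquad |u|+|G_0(u)|+2\le B,\\ G_0(-B)+2\eta\le G_0(u)\le G_0(B)-2\eta.\end{gathered}\tag{10}$$

We construct memories $U_J$ with $2^J$ variables and $Q_J=qJ2^{J-1}$ reading settings. Each also has $2^J$ *transmitting settings*, with the following property.

(∗) Prescribe any signs for the reading settings and any numbers in $[-\eta,\eta]$ for the transmitting settings. Then a single $\theta$ produces all of them, and the reading outputs have modulus at least $\eta$.

Start with $U_0=\theta_1$. Given $U_J$, take two copies $U',U''$ of $(B/\eta)U_J$ on disjoint variables, and put
$$U_{J+1}=G(U';\beta)-U''.$$
For each $i\le2^J$, put both copies in their $i$-th transmitting setting. Choosing the chain to be $G_0$ or $G_1$ defines two transmitting settings of $U_{J+1}$. Choosing it to be $F_1,\dots,F_q$ defines $q$ reading settings. In the remaining reading settings, one copy is in a reading setting, the other is in its first transmitting setting, and the chain is $G_0$. Thus $Q_{J+1}=2Q_J+q2^J$, as required.

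To check (∗), let $t_{i,0},t_{i,1}\in[-\eta,\eta]$ and $\omega^i\in\{\pm1\}^q$ be prescribed for the index $i$. Choose $y_i'\in I_{\omega^i}$ and $y_i''$ with
$$(G_1-G_0)(y'_i)=t_{i,1}-t_{i,0},\qquad y''_i=G_0(y'_i)-t_{i,0}.$$
Both numbers lie in $[-B,B]$. By induction, $U'$ and $U''$ can transmit all the $y_i'$ and $y_i''$ while producing any desired reading signs with modulus at least $B$.

The new transmitted values are $G_0(y'_i)-y''_i=t_{i,0}$ and $G_1(y'_i)-y''_i=t_{i,1}$. By (10), the new readings satisfy $\omega^i_l(F_l(y_i')-y_i'')\ge\eta$.

A reading $y$ of $U'$ has $|y|\ge B$ and produces $G_0(y)-y_1''$. By (10) and monotonicity, this has the sign of $y$ and modulus at least $\eta$. A reading $y$ of $U''$ produces $G_0(y_1')-y$, which has the opposite sign and modulus at least $2$. We therefore store the negated signs in $U''$. This proves (∗).

The memory $U_J$ has fewer than $2^{J+q+2}$ neurons and depth at most $J2^{q+2}$, and it satisfies $Q/s=qJ/2$. The lemma follows on taking
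$$J=\left\lfloor\frac{\log n}{20d}\right\rfloor,\qquad q=\left\lfloor\log\min\left\{2+\frac L{\log n},\,n^{1/(20d)}\right\}\right\rfloor.\qquad∎$$

If $\phi$ is piecewise linear, then on a bounded interval $\sigma$ is an affine combination of two $\phi$-neurons, one working near a corner and one inside a nonconstant piece. A ReLU tree of bounded depth is thus a $\phi$-tree of the same depth and comparable size. We use this freely below. Part (a) of the next lemma is Lupanov's block construction [16].

**Lemma 6.** *Let $\phi$ be piecewise linear, $d\ge2$ and $N\ge2$. Choose at most $N$ disjoint closed subintervals of $\mathbb I$ on each axis, and prescribe a sign on each product box.*

*(a) Some tree net with at most $CN^d/\log N$ neurons has these strict signs. Its depth is at most three, and at most two if $d=2$.*

*(b) If $\phi,n,L$ are as in Lemma 5 and $N\ge n^{2/(5d)}$, then $C(N^d/\Lambda+N^{3/2})$ neurons and depth $L/2+2$ suffice.*

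*Proof:* On the chosen intervals, the indicator of a run of consecutive intervals agrees with a trapezoid made of four ReLUs. A product of $j$ such indicators $\tau_i$ equals $\sigma(\sum_i\tau_i-j+1)$.

For (a), divide the intervals of the first axis into groups $\gamma$ of size $b=\lceil\frac12\log N\rceil$, with the last group possibly smaller. For $\pi\subseteq\gamma$, let $P_\pi(x^{(1)})$ be the sum of the indicators of the intervals in $\pi$. Let $W_{\gamma,\pi}$ be the sum of the indicators of those boxes in the other $d-1$ coordinates over which the positive members of $\gamma$ are exactly $\pi$. Then
$$\sum_{\gamma,\pi}\sigma(P_\pi+W_{\gamma,\pi}-1)-\tfrac12$$
has the prescribed signs. It uses at most $C\lceil N/b\rceil(b2^b+N^{d-1})$ neurons.

For (b), take the memory of Lemma 5. Divide the boxes into at most $2N^d/Q$ runs of at most $Q$ boxes along the first axis, using the same division in every row. For each run, choose $\theta$ that stores its signs. Replace each variable by the combination of the run indicators with these values as coefficients. This costs at most $CsN^d/Q\le CN^d/\Lambda$ neurons.

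Replace each bias by a piecewise linear function of $x^{(1)}$ that supplies the $j$-th reading setting on the $j$-th interval of each run. This costs at most $Cn^{1/(5d)}N\le CN^{3/2}$ neurons. ∎

*Proof of Theorem 1, lower bounds, and of Theorem 3:* We exhibit shattered sets in the first two coordinates. Two points are always shattered, so we may assume that $n$ is large. For piecewise linear $\phi$, Lemma 6(a) shatters $cn\log n$ points at depth two. This settles the case $p=1$, and all cases with $L\le\log n$.

Let $\phi$ be as in Lemma 4 and $L\ge\log n$. We use the fact that, for continuous nonpolynomial $\phi$, any data at $k$ distinct real points are interpolated by a shallow net with $k$ neurons [17, Theorem 5.1]. Take the memory of Lemma 5 and a $k\times Q$ grid, where $k=\lfloor n/(2s)\rfloor$.

Replace each variable by an interpolant in $x^{(1)}$ that supplies, on each of the $k$ rows, a value storing the signs of that row. Replace each bias by an interpolant in $x^{(2)}$ that supplies the $Q$ reading settings. The net has at most $sk+(Q+1)n^{1/(5d)}\le n$ neurons and depth at most $L$. The shattered grid has
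$$kQ\ge cn\log n\,\log(2+L/\log n)$$
points. This proves Theorem 3 and the second case of Theorem 1.

Finally, let $\phi$ be piecewise linear and not monotone. Two consecutive nonconstant pieces then have opposite slopes. So there are bounded open intervals $I_+,I_-$, on which $\phi$ is affine with positive and negative slope respectively, and points $t_\pm\in I_\pm$ with $\phi(t_+)=\phi(t_-)$. For large $a$, the map $h=a(\phi-\phi(t_+))$ sends each of these intervals onto a set containing $I_+\cup I_-\cup\{0\}$.

Hence for each $\omega\in\{\pm1\}^Q$ there is an orbit $z_{j+1}=h(z_j)$ with $z_j\in I_{\omega_j}$ and $z_{Q+1}=0$. If the $j$-th bias of this chain is increased by a sufficiently small amount, the output acquires the sign $\omega_j\omega_{j+1}\cdots\omega_Q$. These products run over all sign vectors, so the chain is a memory with the single variable $z_1$.

On a $k\times Q$ grid the variable costs $k$ neurons. Each bias is a constant plus one hat function of $x^{(2)}$, and costs $O(1)$ neurons. With $k=\lfloor cn\rfloor$ and $Q=\min\{L-1,k\}$, we shatter at least $c'nL$ points. Together with the bound $cn\log n$, this completes the proof. ∎

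*Proof of Theorem 4:* The lower bound is the usual argument [4]. Put $V=\operatorname{Pdim}(\mathcal H_{n,L})$. Sums of disjoint bumps in $\mathrm{Lip}^r$ take arbitrary values $\pm cV^{-r/d}$ on a grid with more than $V$ points. Approximating all of them with smaller error would shatter the grid. Now use (3).

For the upper bound we may assume that $n$ is large. Let $B$ be the cardinal B-spline of order $\nu=\lceil r\rceil+1$, supported on $[0,\nu]$, and let $\psi(\mathbf x)=\prod_iB(x^{(i)})$. Let $\mathcal S_j$ be the space of combinations of $\psi(2^j\mathbf x-\mathbf k)$, $\mathbf k\in\mathbb Z^d$, with bounded coefficients. We use the following standard facts [18]. These spaces are nested, the B-splines form a partition of unity, and the coefficients of a spline are bounded by $C$ times its uniform norm. Moreover, every $f$ in the Hölder ball is within $C2^{-jr}$ of some $f_j\in\mathcal S_j$.

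Put $g_{-1}=0$, and obtain $g_j-g_{j-1}$ by rounding the coefficients of $f_j-g_{j-1}$ to integer multiples of $2^{-jr}$. Then $\|f-g_j\|_\infty\le C2^{-jr}$, and the integers are bounded independently of $j$. Group the terms by the value of the integer and by the class of $\mathbf k$ modulo $\nu+1$. This writes $g_j-g_{j-1}$ as a combination, with coefficients $O(2^{-jr})$, of boundedly many functions
$$\Psi_E=\sum_{\mathbf k\in E}\psi(2^j\mathbf x-\mathbf k),$$
where $E$ lies in one residue class.

Let $\Psi$ be the sum over the whole class, whose terms have disjoint boxes as supports. Let $S$ be a net from Lemma 6, with $N$ of order $2^j$, that is positive on the boxes of $E$ and negative on the others. For large $a$,
$$\Psi_E=\min\{\Psi,\sigma(aS)\}=\Psi-\sigma\big(\Psi-\sigma(aS)\big)\quad\text{on }\mathbb I^d.\tag{11}$$

By the symmetry of $B$, we have $\Psi=\prod_iB(T_i(x^{(i)}))$, where the $T_i$ are uniformly bounded triangle waves with $O(2^j)$ pieces. Expanding $B$ in truncated powers shows that $\Psi$ is a fixed polynomial in the functions $\sigma(T_i-l)$, $0\le l\le\nu$. Each of these functions is a shallow net with $O(2^j)$ neurons.

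Write the polynomial as a combination of powers of affine forms, and interpolate each power piecewise linearly. This approximates $\Psi$ within $\delta$ by a tree of depth two with $C2^j\delta^{-1/2}$ neurons. Substituting it in (11) changes the result by at most $\delta$.

Choose $J$ maximal with $2^{Jd}\le c_0n\Lambda$, and use $\delta=2^{-(J-j)r}/J$ at level $j\le J$. The total error is at most $C2^{-Jr}$. Since $\Lambda\le C\log^2n$, $d\ge2$ and $r<2d$, the approximations of the functions $\Psi$ cost
$$CJ^{3/2}\max\{2^J,2^{Jr/2}\}=o(n)$$
neurons in total.

For $j\le J/2$, the nets $S$ cost $o(n)$ by Lemma 6(a). For $j>J/2$, use Lemma 6(a) if $p=1$ or $L\le\log n$, and Lemma 6(b) otherwise. Their total cost is at most $C2^{Jd}/\Lambda+o(n)\le Cc_0n+o(n)$. The depth is at most $5$ when only (a) is used, and at most $L/2+4\le L$ otherwise. A sufficiently small constant $c_0$ completes the proof. ∎

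For the last proof we use the following special case of [19, Theorem 11.4], in which the empirical $L_1$ covering number is bounded by $\mathcal N_m$.

**Lemma 7.** *Let $\mathcal F$ consist of functions bounded by $M$, and let $t>0$. With probability at least $1-14\,\mathcal N_m(t/(80M),\mathcal F)\exp\{-mt/(5136M^4)\}$, every $f\in\mathcal F$ satisfies*
$$\|f-f_\rho\|_\rho^2\le2\big(\mathcal E_D(f)-\mathcal E_D(f_\rho)\big)+t.$$

*Proof of Theorem 5:* Take $\mathcal F=\pi_M\mathcal H_{n,L}$ and $t=C[n(\Lambda+\log m)+\log(2/\delta)]/m$. By (4), the conclusion of Lemma 7 holds with confidence $1-\delta/2$.

Fix $h\in\mathcal F$ attaining the infimum in (5) to within $1/m$. The variable $(h(\mathbf x)-y)^2-(f_\rho(\mathbf x)-y)^2$ is bounded by $4M^2$ in modulus, and its second moment is at most $16M^2\|h-f_\rho\|_\rho^2$. By Bernstein's inequality, with confidence $1-\delta/2$,
$$\mathcal E_D(h)-\mathcal E_D(f_\rho)\le2\|h-f_\rho\|_\rho^2+C\log(2/\delta)/m.$$
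Since $\mathcal E_D(f_D)\le\mathcal E_D(h)+1/m$, we obtain (5).

For (6), the proof of Theorem 1 provides a shattered set of $V$ points with $\max\{2,cn\Lambda\}\le V\le m$. After scaling and truncation, every assignment of values $\pm M$ to these points is realized in $\mathcal F$. Give mass $1/m$ to each of $V-1$ points and the remaining mass to the last. Choose the values independently and uniformly at random, and observe them without noise.

At a point missed by the sample, every estimator has mean squared error at least $M^2$. The average risk is therefore at least
$$M^2\,\frac{V-1}m\left(1-\frac1m\right)^m\ge \frac{c\,n\Lambda}{m},$$
and some assignment attains this bound. ∎

## 6. CONCLUSION

We determined the capacity of deep nets with tree structures for all piecewise linear activations. The cost of depth is decided by whether the activation is monotone and by whether it has more than one nonconstant piece. For monotone activations, the same quantity $n\Lambda$ governs both approximation and estimation, so empirical risk minimization attains the minimax rate on $\mathrm{Lip}^r$, $r<2d$, at every depth from five on. For analytic sigmoids we proved the lower bound $n\log^2n$. Whether this is the exact order for the logistic function with unrestricted weights remains open.
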